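# Deterministic Parallel Integer Sort: Linear Work for Low-Entropy Keys, and Tight Bounds for Separable Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic, unstable parallel algorithm that sorts $n$ records with polynomially bounded integer keys in $O(n+nH\log\log n/\log n)$ work and $O(\log n\log\log\log n)$ span, where $H$ is the empirical entropy of the keys. It runs on an Arbitrary CRCW PRAM with $O(n^{1+\varepsilon})$ words of uninitialized memory. The work is linear whenever there are $n^{O(1/\log\log n)}$ distinct keys. To our knowledge, earlier deterministic methods with polylogarithmic span reached linear work only up to about $2^{\sqrt{\log n}}$ distinct keys.

We also prove lower bounds for a restricted class of deterministic algorithms, which we call *separable*. They may compare keys, extract digits, and use any function of a key as an address, but they do arithmetic on raw keys only within fixed blocks of the input. For key range $r\le n$ and blocks of $O(\log n)$ bits, the bounds match our algorithm and give a tight tradeoff between work, span and space within this class. Unrestricted linear-work sorting for range $n$ remains open.

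## 1 Introduction

Most parallel integer sorts are built on *distribution*: given $n$ records with keys in $\{0,\dots,r-1\}$, where $r\le n$, bring equal keys together and put the groups in order. A sequential algorithm does this in linear time. With randomization, and without stability, linear work and logarithmic span suffice [18]; see [10, 15] for the related semisort problem. Whether a *deterministic* algorithm can achieve linear work and polylogarithmic span is a long-standing question, which Ghaffari and Jiang [8] recently described as a major open problem.

***Algorithmic Challenges.*** The best deterministic work bound for large ranges is $O(n\log\log r)$, due to Bhatt et al. [4], following Hagerup [9]. Linear work is known for polylogarithmic $r$ by counting sort. Word packing [2, 12, 13] extends this to keys of roughly $\sqrt{\log n}$ bits. Already for keys of $\log^{0.51}n$ bits, we know of no earlier deterministic bound of $o(n\log\log n)$ at polylogarithmic span, although such inputs consist almost entirely of duplicates.

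Dong, Dhulipala, Gu and Sun [6] raised the question of how a parallel integer sort can provably profit from duplicates. Their stable DovetailSort finds heavy keys by random sampling. With high probability, it has linear work on certain exponential distributions and on inputs with up to about $2^{\sqrt{\log r}}$ distinct keys. This suggests asking how much duplicates are worth in general, and whether randomness is needed to exploit them.

***Lower-Bound Challenges.*** Dong et al. also showed that stable most-significant-digit (MSD) sort has $O(n\sqrt{\log r})$ work and $2^{O(\sqrt{\log r})}$ span. That algorithm uses linear space and has no races. The algorithm of Bhatt et al. does less work, but uses superlinear space and concurrent writes. One would like to know whether these resources are necessary. An unrestricted superlinear lower bound would also apply to circuits over machine words, and appears out of reach. We therefore look for a model that includes both kinds of algorithm and in which the question can be answered.

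***Our Contributions.*** Our first contribution is BundleSort, a deterministic algorithm with $O(\log n)$ span and work

$$O\!\left(n+n\cdot\frac{\log r}{\log n}\cdot\log\log n\right)$$

for $r\le n$ (Cor. 4.2). It is unstable, and uses concurrent writes and $O(n^{1+\varepsilon})$ space. **The work is linear for $r=n^{O(1/\log\log n)}$, and $o(n\log\log n)$ for every $r=n^{o(1)}$.**

We then detect heavy keys deterministically. This replaces $\log r$ by the entropy of the input, for all polynomially bounded keys, at the cost of a factor $O(\log\log\log n)$ in span (Thm. 4.5).

Our second contribution is a lower bound for deterministic *separable* algorithms (Thm. 5.1). This class contains comparison sorts, radix sorts and BundleSort. Let $r\le n$ and $\log\log n\le\gamma\le a\le\log n$. With blocks of $O(\log n)$ key bits, $\gamma$-bit digits, $O(2^\gamma)$ span and $O(n4^a)$ space, the optimal work in the class is

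$$\Theta\!\left(n+\frac{n\log r}{a}+\frac{n\log r}{\log n}\,\log\frac{\log n}{\gamma}\right).$$

Thus, within this class, $n^{\Theta(1/\log\log n)}$ is exactly the largest range that admits linear work with polylogarithmic span and $O(\log\log n)$-bit digits. For $r=n^{\Theta(1)}$, the lower bound also shows that the $O(n\sqrt{\log r})$ work of MSD sort is optimal, at its span and digit width, among separable algorithms that are race-free or use linear space.

The algorithm combines two older ideas. One is range reduction [16, 20], applied to the *positions* of records as in [4, 9]. The other is to group words that hold identical tuples of short keys, as in the sequential algorithms of Han [11] and Han and Thorup [14]. Our observation is that range reduction costs $O(\log\log n)$ per item even when the item is a whole word of keys, so those keys can share the cost.

The separability restriction plays a role similar to indivisibility in external memory [1]. Our adversary keeps each word dependent on one part of the input, as in classical PRAM lower bounds [7]. Its choice between colliding and being alone resembles the energy lower bounds for leader election in [5].

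We do not resolve the open problem for $r=n$. Our upper bounds do not improve stable sorting, and our lower bounds say nothing about randomized or non-separable algorithms.

## 2 Preliminaries

**2.1 Notations.** We write $[r]=\{0,\dots,r-1\}$, and $\log$ has base 2. We assume that $n$ is sufficiently large, and $\varepsilon\in(0,1]$ is any fixed constant.

| Symbol | Meaning |
|---|---|
| $n$, $[r]$ | input size and key range |
| $\gamma$ | digit width, which also controls the span |
| $a$ | number of name bits used in an address, which controls the space |
| $g$ | number of records in a bundle |
| $H$ | empirical entropy of the keys |

**2.2 Computational Models.** Our algorithms use the Arbitrary CRCW PRAM with $\Theta(\log n)$-bit words. When several processors write to a cell in the same step, an arbitrary one succeeds. *Work* counts operations and *span* counts steps. All bounds hold in the worst case, for every choice of successful writers. Memory need not be initialized.

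In the binary fork-join model of [6], with such concurrent writes allowed, the work is the same and the span grows by a factor $O(\log n)$.

**2.3 Sorting, Semisort, and Entropy.** A *semisort* makes equal keys contiguous, so every sort is a semisort. If key $k$ occurs $n_k$ times, then that key and its records have *surprisal* $\log(n/n_k)$. The entropy $H$ is the average surprisal of a record. With $d$ distinct keys, $H\le\log d$.

**2.4 Primitives.** We use the following deterministic primitives on $m\le n$ items.

- **(P1)** Prefix sums and filtering take $O(m)$ work and $O(\log n)$ span. Counting sort with $b$ buckets takes $O(m+b)$ work and $O(b+\log n)$ span.
- **(P2)** A rooted forest given by child lists can be numbered in preorder with linear work and logarithmic span, using an Euler tour and list ranking [3, 19].
- **(P3)** Keys in $[n^{O(1)}]$ can be sorted in $O(m\log\log n)$ work, $O(\log n)$ span and $O(n^{1+\varepsilon})$ space [4].
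- **(P4)** For labels in $[n^{O(1)}]$, we can choose one representative item per label, and tell every item its representative, in $O(m)$ work, $O(1)$ span and $O(n^{1+\varepsilon})$ space.

For (P4), cut the labels into $O(1)$ pieces of $\lfloor\varepsilon\log n\rfloor$ bits. All items start with representative 0. For each piece in turn, every item writes its index to the cell addressed by its representative and that piece. It then reads the cell to obtain its new representative. Two items share a representative exactly when their pieces so far agree.

## 3 The BundleSort Algorithm

BundleSort takes $m\le n$ records with keys in $[2^s]$, where $1\le s\le\lceil\log n\rceil$. It has integer parameters $1\le\gamma\le a\le\log n$. Its four steps are shown in Alg. 1 and described below.

```
Algorithm 1: BundleSort

    Bundling
 1  cut the input into bundles x = 0, ..., M-1 of g records each
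 2  sig(x) ← the concatenation of the keys of bundle x

    Electing
 3  class(x) ← sig(x) and name(x) ← x for all x;  ℓ ← ⌈log n⌉;  t ← 0
 4  while ℓ > γ:
 5      t ← t+1;  b ← min(a, ⌈ℓ/2⌉)
 6      for all x in parallel:  E[class(x), name(x) mod 2^b] ← x
 7      for all x in parallel:
 8          z ← E[class(x), name(x) mod 2^b]
 9          if z = x:  name(x) ← name(x) mod 2^b                // x wins
10          else:  class(x) ← (t,z);  name(x) ← ⌊name(x)/2^b⌋   // x loses
11      ℓ ← max(b, ℓ-b)

    Linking
12  link the members of each class, and number the forest in preorder

    Unbundling
13  move record j of bundle x to position start(sig(x), j) + rank(x)
```

### 3.1 Step 1: Bundling

Let $g=\max\{1,\lfloor\log n/(2s)\rfloor\}$. We cut the input into $M=\lceil m/g\rceil$ bundles of $g$ consecutive records. The last bundle is padded with dummy records, which are filtered out at the end. The *signature* of a bundle is the concatenation of its keys, so there are $K=2^{gs}$ possible signatures. Steps 2 and 3 sort the bundles by signature.

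### 3.2 Step 2: Electing

Every bundle belongs to a *class* and has a *name* that is unique within its class. Initially its class is its signature and its name is its index. The purpose of this step is to shorten all names to $\gamma$ bits.

In each round, the bundles of a class that agree on the low $b$ bits of their names compete for one cell. The winner $z$ stays in the class and keeps those low bits as its name. The losers form a new class $(t,z)$, where $t$ is the round, and keep their high bits.

If there are $R$ rounds, the classes can be numbered by $[K+MR]$. The table $E$ needs no initialization, because a cell is read only by bundles that have just written to it.

### 3.3 Step 3: Linking

We counting sort the bundles by name and visit the $2^\gamma$ names one after another. Two arrays, $\mathit{last}$ and $\mathit{next}$, start out null. In parallel, each bundle $x$ with the current name does the following:

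1. It reads $y=\mathit{last}[\mathrm{class}(x)]$.
2. It sets $\mathit{next}[y]=x$ if $y$ is not null.
3. It sets $\mathit{last}[\mathrm{class}(x)]=x$.

These bundles lie in different classes, so they do not conflict. We obtain a list of the members of each class.

We now form a forest whose nodes are the classes and the bundles. The children of a class are its final members. The children of a bundle $z$ are the possibly empty classes $(1,z),\dots,(R,z)$. The roots are the signatures.

By Lem. 4.4 below, the tree of signature $\sigma$ contains exactly the bundles with that signature. Preorder numbering and a prefix sum give their number $\mathrm{cnt}(\sigma)$, and a distinct $\mathrm{rank}(x)\in[\mathrm{cnt}(\sigma)]$ for each of them.

### 3.4 Step 4: Unbundling

For a signature $\sigma$ and $j\in[g]$, the $j$-th records of the bundles with signature $\sigma$ all have the same key $\sigma_j$. We reserve an interval of $\mathrm{cnt}(\sigma)$ output positions for them.

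To order the intervals, identify $(\sigma,j)$ with the triple $(\sigma_j,j,\sigma')$, where $\sigma'$ is $\sigma$ with its $j$-th key deleted. This is a bijection onto $[2^s]\times[g]\times[2^{(g-1)s}]$. One prefix sum over the triples in lexicographic order gives the first position $\mathrm{start}(\sigma,j)$ of every interval. Line 13 then moves each record to its place.

## 4 The Analysis of BundleSort

### 4.1 Keys from a Bounded Range

**Theorem 4.1.** *BundleSort sorts $m\le n$ records with keys in $[2^s]$, not necessarily stably, in*

$$O\!\left(m+\frac{ms}{\log n}\Big(\frac{\log n}{a}+\log\frac a\gamma\Big)+2^s+2^\gamma+\sqrt n\log n\right)$$

*work, $O(2^\gamma+\log n)$ span and $O(n2^a\log n)$ space.*

Taking $\gamma=1$ and $a=\lfloor(\varepsilon/2)\log n\rfloor$ gives the following.

**Corollary 4.2.** *For $2\le r\le n$, an Arbitrary CRCW PRAM can sort $n$ records with keys in $[r]$, deterministically and unstably, in $O(n+n\log r\log\log n/\log n)$ work, $O(\log n)$ span and $O(n^{1+\varepsilon})$ space.*

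We first prove two lemmas. The *history* of a bundle is the binary string that records, round by round, 0 for a win and 1 for a loss.

**Lemma 4.3.** *Initially and after every round, all names are less than $2^\ell$. Bundles in the same class have the same signature, the same history, and distinct names.*

*Proof.* The claims hold initially. After a round, an existing class retains only its winners. They won different cells, so their new names differ.

The members of a new class $(t,z)$ all lost to $z$. They therefore came from the same class and agreed on their low $b$ bits. Their old names were distinct, so their high bits differ.

In both cases, the members of the class append the same bit to a common history. Winners have $b$-bit names and losers have $(\ell-b)$-bit names. ∎

**Lemma 4.4.** *The graph of Step 3 is a forest, and each bundle lies in the tree of its signature.*

*Proof.* Suppose the final class of $x$ is $(t,z)$. Before round $t$, the bundles $x$ and $z$ shared a class, and hence a signature and a history. In round $t$, $z$ won and $x$ lost. The complete history of $z$ is thus lexicographically smaller than that of $x$.

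Following parent pointers from a bundle therefore preserves the signature and cannot cycle. It ends at an initial class, and such a class contains only bundles with its own signature. ∎

*Proof of Thm. 4.1.* By Lem. 4.4, line 13 maps the records associated with $(\sigma,j)$ bijectively to their interval. The intervals are disjoint and ordered by key, so the output is sorted.

While $\ell\ge2a$, each round decreases $\ell$ by $a$. Afterwards each round replaces $\ell$ by $\lceil\ell/2\rceil$. Hence

$$R=O(\log n/a+\log(a/\gamma))=O(\log n).$$

Steps 2 and 3 take $O(K+M(R+1)+2^\gamma)$ work, and Steps 1 and 4 take $O(m+gK)$ work. Since $g\ge\log n/(4s)$, we have $M\le 4ms/\log n+1$. If $s\le\frac12\log n$ then $gK\le\sqrt n\log n$, and otherwise $gK=2^s$. This proves the work bound.

Each round, and each name visited in Step 3, takes constant span. The remaining operations take $O(2^\gamma+\log n)$ span by (P1) and (P2). The table $E$ has $(K+MR)2^a=O(n2^a\log n)$ cells, and all other arrays fit within this bound. ∎

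### 4.2 Heavy Keys and Entropy

An input may have many duplicates even though its range is large, and it may mix heavy keys with many light ones. We now give the heavy keys short labels without random sampling.

**Theorem 4.5.** *An Arbitrary CRCW PRAM can sort $n$ records with keys in $[n^{O(1)}]$, deterministically and unstably, in*

$$O\!\left(n+\frac{nH\log\log n}{\log n}\right)$$

*work, $O(\log n\log\log\log n)$ span and $O(n^{1+\varepsilon})$ space. The algorithm does not need to know $H$.*

*Proof.* Let $h_0=\lceil\log n/\log\log n\rceil$ and $h_i=2^ih_0$. Let $J$ be the largest index with $h_J\le\frac18\log n$, so that $2^J=\Theta(\log\log n)$. We must show that the work is $O(n+nH/h_0)$.

We run BundleSort with the parameters of Cor. 4.2. For $i\le J$, it sorts by labels of at most $4h_i$ bits with $O(2^i)$ work per item, plus $O(\sqrt n\log n)$. These additive terms sum to $o(n)$ over all calls below.

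Let $U(h)$ be the number of records with surprisal greater than $h$. A record with surprisal $u$ is counted by $U(h_i/2)$ only if $2^i<2u/h_0$. Summing a geometric series for each record gives

$$\sum_{i\ge0}2^i\,U(h_i/2)\le 4nH/h_0. \tag{1}$$

*Representatives.* Cut the input into *level-$i$ windows* of $2^{h_i}$ consecutive positions. Windows of different levels are nested. Let $P_i$ contain one record for every pair consisting of a level-$i$ window and a key that occurs in it. Using (P4) and filtering, we compute $P_0$ from the input and then each $P_i$ from $P_{i-1}$.

At most $2^{h_i/2}$ keys have surprisal at most $h_i/2$, and there are at most $2n/2^{h_i}$ windows. Hence $|P_i|\le U(h_i/2)+2n\,2^{-h_i/2}$. By (1),

$$\sum_{i=0}^{J}2^i|P_i|=O(n+nH/h_0). \tag{2}$$

We sort $P_J$ by (P3), in $O(2^J|P_J|)$ work. This orders all $d\le|P_J|$ distinct keys. We pass the rank of each key down through the representatives to all its records, in $O(n+\sum_i|P_i|)$ work. From now on the keys lie in $[d]$.

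*Heavy keys.* Set $C_{J+1}=[d]$. For $i=J,\dots,0$, let $C_i$ consist of the keys in $C_{i+1}$ that occur at least $n/4^{h_i}$ times in $P_i$. These sets have two properties.

- $|C_i|\le4^{h_i}$, because $|P_i|\le n$.
- $C_i$ contains every key of surprisal at most $h_i$. Such a key has at least $n/2^{h_i}$ records, so it occurs in at least $n/4^{h_i}$ windows. By induction it also lies in $C_{i+1}$.

We number the keys of $C_i$ with $2h_i$-bit labels, stored in an array indexed by $[d]$. Over all levels, these arrays cost $O((J+1)d)=O(2^J|P_J|)$ work.

The set $C_J$ can be read from the sorted $P_J$. To obtain $C_i$ for $i<J$, take the records of $P_i$ whose keys lie in $C_{i+1}$, sort them by their $4h_i$-bit labels, and measure the runs. This takes $O(2^i|P_i|)$ work, which is covered by (2).

*Distribution.* The *tier* of a key is the least $i\le J+1$ for which it lies in $C_i$. We separate the records by tier using counting sort. Tier 0 has at most $n$ records. By the second property above, tier $i\ge1$ has at most $U(h_{i-1})=U(h_i/2)$ records.

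We run BundleSort on each tier $i\le J$ with the labels of $C_i$, and on tier $J+1$ with the keys in $[d]$. Tier $i$ costs $O(2^i)$ per record, with an additional $O(n)$ for the last tier. By (1), the total is $O(n+nH/h_0)$.

Every key now has its count, and every record has a rank among the records with its key. A prefix sum over $[d]$ gives the final positions.

There are $O(J+1)=O(\log\log\log n)$ phases, each with $O(\log n)$ span. They can reuse the same $O(n^{1+\varepsilon})$ space. ∎

## 5 The Theory of Separable Algorithms

### 5.1 The Model and the Lower Bound

A *separable algorithm* with *block size* $G$ and *digit width* $\gamma$ is a deterministic program of the following kind.

The input is cut into blocks of $G$ consecutive keys. Every word in a register or memory cell has a *status*: it is either *public* or *private to one block*. Initially each key is private to its block, and all other words are public constants. Words may have any length. The instructions are as follows.

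- **Compute** any function of $O(1)$ words, no two of which are private to different blocks. The result is public if all operands are public. Otherwise it is private to their block.
- **Reveal** the low $\gamma$ bits of a word, producing a public word.
- **Compare** any two words. The outcome ($<$, $=$ or $>$) is public.
- **Write** any word, with its status, to any address.
- **Read** an address. A public address returns the stored word with its status. An address private to block $i$ returns a word private to $i$. Its value is the stored value, unless that is private to another block, in which case it is a fixed error symbol.

Any number of threads run in synchronous steps. They may fork, join and wait, but they branch only on public words. Within a step, reads precede writes, and conflicting writes are resolved by a fixed priority order on the threads. Work is the number of instructions executed, and waiting is free. The output is an array of record indices, with any statuses.

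Any algorithm that is correct under arbitrary write resolution is also correct under priorities. A fork-join computation can be run in synchronous steps within its span.

Deterministic comparison sorts and radix sorts are separable with $G=1$. So is any deterministic algorithm that accesses the keys only by extracting $\gamma$-bit digits, however it packs and processes those digits afterwards. The model also permits arbitrary hash functions and lookup tables. A public index written to a private address is still public when it is read from a public address. Thus an algorithm that succeeds in distributing its records can learn their order and use it without restriction.

**Theorem 5.1.** *Let $2\le r\le n$ and $\log\log n\le\gamma\le a$. Consider a separable algorithm that semisorts $n$ keys from $[r]$ with digit width $\gamma$, span at most $2^\gamma$ and block size $G\le\min\{n,2^\gamma\}$. Its worst-case work is*

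1. *$\Omega(n\log r/\gamma)$, if no two threads ever write to the same cell in the same step;*
2. *$\Omega(n\log r/a)$, if its memory has at most $n2^a$ cells;*
3. *$\Omega\big((n/G)\log(2+\log r/\gamma)\big)$, with no assumption on writes or memory.*

We prove this with an adversary that keeps a set of candidate values for each block. The difficulty is that an address can depend on an entire block, so the adversary cannot afford to fix it. Instead, it arranges that a write either loses to a known writer or goes to a cell on which no other block has an effect.

### 5.2 The Adversary

***Setup.*** First make the output public. For each output position $p$, read the index $v$ stored there and write the public word $p$ to cell $v$ of a new array. Then read the whole new array. This adds $O(n)$ work, $O(1)$ steps and $n$ cells, and causes no write conflicts.

Let $W\ge n$, $D$ and $S$ be the resulting worst-case work, span and memory size. The original algorithm needs $\Omega(n)$ work to write its output, so it suffices to bound $W$. We may assume $W\le n\log n$.

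Restrict the keys to $[r']$, where $r'=\min\{r,\lfloor\sqrt n\rfloor\}$, and let $s=\log r'=\Omega(\log r)$. Fix the keys of an incomplete last block. Let $N=\lfloor n/G\rfloor\ge n/(2G)$ be the number of complete blocks, and set

$$T=\lceil 8W/N\rceil,\qquad L=2DT,\qquad Q=100L+1+\log N+Gs .$$

Then $T\le 9W/N$, $T\le Q/200$ and $\log Q=O(\gamma)$.

The adversary maintains a *box* $A_1\times\dots\times A_N$ of inputs. Initially $A_i=[r']^G$. These sets only shrink, and they remain nonempty. We write $x_i$ for the value of block $i$. To *kill* a block is to fix it to one value. Blocks that have not been killed are *alive*.

***Invariants.*** The first invariant concerns the threads.

> **(I1)** All inputs in the box have executed the same instructions so far, with the same register statuses. Each public register value has been constant on the box. Each register value private to block $i$ has been a function of $x_i$.

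An instruction *involves* block $i$ if it reveals or compares a word private to $i$, or accesses an address private to $i$. A memory access is *fixed* if its address is constant on the box, and *open* otherwise. For an access $e$ involving $i$, let $p_e(c)$ be the fraction of the current set $A_i$ on which $e$ addresses cell $c$.

One write *beats* another if it occurs in a later step, or in the same step with higher priority. Among the writes that the adversary has processed, an open write $e$ *contends* for $c$ if $p_e(c)>0$ and no fixed write to $c$ beats it.

> **(I2)** All writes that contend for a cell involve the same block, called the *owner* of the cell.

Shrinking the box preserves both invariants and never creates an owner. If a cell has no owner, its content comes from the same write throughout the box, or is its initial content. If block $i$ owns it, then $x_i$ determines which write, if any, supplies its content.

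Call an access *safe* if it cannot address a cell owned by a block that it does not involve. **A safe read preserves (I1).** With a public address, it reads an unowned cell and so obtains the same stored word, with the same status, throughout the box. With an address private to $i$, the value $x_i$ determines both the cell and the source of its content. The result is a public constant, a function of $x_i$, or the error symbol.

***Two tools.*** To *spread* an open access $e$ at threshold $\tau$, check whether some cell has $p_e(c)>\tau$. If so, restrict its block to the values on which $e$ addresses that cell. This keeps at least a $\tau$ fraction of the candidates, and $e$ is fixed from then on.

We also use a second-moment bound. Let $Z=\sum_c w_cI_c$, where $0\le w_c\le w$ and the $I_c$ are indicators with pairwise nonpositive covariance. Then $\mathrm{Var}\,Z\le w\,\mathbb EZ$, so Chebyshev's inequality gives

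$$\Pr[Z<\mathbb EZ/2]\le 4w/\mathbb EZ. \tag{3}$$

A *layer* is a set of reads, or a set of writes, from one step, with at most one access involving each live block. The next two lemmas process a layer.

**Lemma 5.2.** *The adversary can make all accesses of a layer safe by first spreading accesses at threshold $Q^{-7}$ and then shrinking the box as follows. At most $6N/Q$ blocks are killed. Every other block keeps at least a $Q^{-4}$ fraction of its candidates if the layer involves it, and at least a $1-1/Q$ fraction otherwise.*

*Proof.* Spread the processed writes and the accesses of the layer until each of them is either fixed or satisfies $p_e(c)\le Q^{-7}$ for all $c$. In the rest of the construction, $A_i$, openness and ownership refer to this moment.

Let $F$ be the set of cells addressed by fixed accesses of the layer. Then $|F|\le W\le NQ$. Mark every cell independently with probability $\delta=Q^{-3}$. Shrink each live block $i$ in two stages.

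- **(a)** If $i$ has an open access in the layer, discard the values on which it addresses an unmarked cell owned by another block. Call the remaining set $B_i$. If $i$ has no such access, let $B_i=A_i$.
- **(b)** Discard from $B_i$ the values on which an open processed write of $i$ addresses a cell that $i$ owns and that is marked or lies in $F$.

Say that $i$ *fails* if any of the following three events occurs.

First, $|B_i|<\delta|A_i|/2$. The expected fraction kept in (a) is at least $\delta$. By (3), this event has probability at most $4Q^{-7}/\delta\le1/Q$.

Second, marked cells cause (b) to discard more than $|B_i|/(2Q)$ values. The set $B_i$ depends only on the marks of cells owned by other blocks, whereas (b) concerns cells owned by $i$. The adversary will ensure that a live block is involved in at most $T$ instructions. Conditioned on $B_i$, marked cells therefore remove an expected fraction of at most $T\delta$. By Markov's inequality, this event has probability at most $2QT\delta\le1/Q$.

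Third, $i$ owns more than $Q^2$ cells of $F$. This holds for at most $N/Q$ blocks.

Choose the marks so that at most $3N/Q$ blocks fail. If $i$ does not fail, the cells of $F$ remove at most

$$T\,Q^2\,Q^{-7}|A_i|\le\frac{\delta|A_i|}{4Q}\le\frac{|B_i|}{2Q}$$

values. It thus keeps at least $(1-1/Q)|B_i|$ values, which gives the stated fractions.

Kill each failed block by fixing it to any value of $A_i$. Its access in the layer, if it has one, is now fixed. If that access addresses a cell owned by a live block, kill that block too, fixing it to a value that survived (a) and (b). This kills at most $6N/Q$ blocks in total.

Killed blocks no longer own any cell. By (b), no marked cell and no cell of $F$ still has an owner. Hence the originally fixed accesses are safe, and by (a), so are the accesses of blocks that did not fail. The additional kills make the accesses of failed blocks safe. ∎

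Safety prevents a new write from interfering with an earlier owner. It remains to separate the new writes from each other. For parts 2 and 3 of the theorem we use, respectively,

$$\theta_i=\frac{N}{QS}\qquad\text{and}\qquad\theta_i=|A_i|^{-1/2},$$

evaluated when the next lemma is applied. In both cases $\theta_i\le1$.

**Lemma 5.3.** *A layer of safe writes can be added to the processed writes while maintaining (I2). Under the assumption of part 1, no shrinking is needed. For parts 2 and 3, at most $6N/Q$ blocks are killed, every other involved block $i$ keeps at least a $\theta_i/Q^3$ fraction of its candidates, and uninvolved blocks are unchanged.*

*Proof.* Adding a fixed write cannot violate (I2). By safety, it suffices to ensure that no two open writes of the layer contend for the same cell.

In part 1, these writes involve different blocks. If two of them could address the same cell, some input in the box would make them do so simultaneously. So nothing needs to be done.

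For parts 2 and 3, spread the write of each block $i$ at threshold $\theta_i/Q^3$. Let $I$ be the set of blocks whose write remains open. Their candidate sets have not changed, and their address distributions satisfy $p_i(c)\le\theta_i/Q^3$. Define

$$\mu_i(c)=\sum_{j\in I:\ j\text{'s write beats }i\text{'s}}p_j(c).$$

Cell $c$ is *crowded for $i$* if $\mu_i(c)\ge\theta_i$. Block $i$ is *crowded* if these cells have total $p_i$-mass at least $1/2$, and *lonely* otherwise.

*Crowded blocks.* Independently kill each block of $I$ with probability $1/Q$, fixing it to a uniformly random candidate. A crowded block that is not killed keeps the values on which its write is beaten, at the same cell, by one of these newly fixed writes.

A cell crowded for $i$ receives such a write with probability at least $1-e^{-\theta_i/Q}\ge\theta_i/(2Q)$. These events have nonpositive covariance for distinct cells. Indeed, if block $j$ hits the two cells with probabilities $u_j$ and $v_j$, then both are missed with probability

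$$\prod_j(1-u_j-v_j)\le\prod_j(1-u_j)(1-v_j).$$

The events also do not depend on whether $i$ itself is killed. The expected fraction kept is thus at least $\theta_i/(4Q)$. By (3), the fraction is below $\theta_i/(8Q)$ with probability at most $16/Q^2\le1/Q$. In that case we kill the block. The new write of a surviving crowded block contends for no cell.

*Lonely blocks in part 2.* Here all $\theta_i$ have the same value $\theta$. The blocks for which a given cell $c$ is not crowded form a prefix of the priority order. Their total mass at $c$ is at most $\theta+\theta/Q^3\le2\theta$. Each lonely block has more than half of its mass on cells that are not crowded for it. Hence there are at most $4\theta S=4N/Q$ lonely blocks, and we kill them all.

*Lonely blocks in part 3.* Independently award each cell $c$ to at most one block. A block $i\in I$ with $p_i(c)>0$ receives it with probability

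$$\frac1Q\cdot\frac{p_i(c)}{\mu_i(c)+p_i(c)} .$$

To check that these probabilities sum to at most 1, list the blocks with $p_i(c)>0$ in priority order. The first ratio equals 1, and each later ratio is at most $\ln\big((\mu_i(c)+p_i(c))/\mu_i(c)\big)$. These logarithms telescope. The first mass is at least $2^{-Gs}$ and the total mass is at most $N$, so the ratios sum to at most $1+\ln(N2^{Gs})\le Q$.

A lonely block that is still alive keeps the values on which it writes to a cell awarded to it. If $c$ is not crowded for $i$ and $p_i(c)>0$, then

$$p_i(c)\ge 1/|A_i|=\theta_i^2\qquad\text{and}\qquad\mu_i(c)+p_i(c)\le2\theta_i.$$

So $i$ receives $c$ with probability at least $\theta_i/(2Q)$. As before, (3) shows that $i$ keeps a fraction of at least $\theta_i/(8Q)$, except with probability at most $1/Q$. In the exceptional case we kill it. The surviving lonely blocks write to disjoint sets of cells.

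In either part, the expected number of kills is at most $N/Q+N/Q+4N/Q$. We choose an outcome with no more than this number. Finally, $\theta_i/(8Q)\ge\theta_i/Q^3$. ∎

*Proof of Thm. 5.1.* The adversary processes the steps in order. By (I1), it knows the instructions of the next step and the blocks they involve.

It first kills every block whose total number of involving instructions, including this step, exceeds $T$. An instruction involves at most two blocks, so at most $2W/T\le N/4$ blocks ever die in this way.

It handles each reveal by keeping the most frequent answer, which retains at least a $2^{-\gamma}$ fraction of the candidates. It handles a comparison involving one block in the same way, retaining at least a third.

For a comparison of $f(x_i)$ with $f'(x_j)$, where $i\ne j$, let $u$ and $v$ be medians of $f$ and $f'$. By symmetry assume $u\le v$.

- If $u<v$, keep $\{f\le u\}$ and $\{f'\ge v\}$.
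- Suppose $u=v$ and one of $\{f<u\}$, $\{f>u\}$, $\{f'<u\}$, $\{f'>u\}$ contains at least a quarter of its block's candidates. Keep that set, together with the opposite closed half for the other block.
- Otherwise keep $\{f=u\}$ and $\{f'=u\}$, each of which contains more than half.

In every case the outcome is fixed, and each block keeps at least a quarter of its candidates.

Next, the adversary divides the reads of the step into at most $T$ layers and applies Lem. 5.2 to each. It then divides the writes into at most $T$ layers and applies Lem. 5.2 followed by Lem. 5.3 to each. Both invariants hold at the end of the step.

There are at most $L$ layers in the whole execution. The number of killed blocks is therefore at most $N/4+12LN/Q<N/2$.

At the end, all inputs in the box have the same output permutation, because that permutation is public. A fixed permutation semisorts at most $2^n(r')^{r'}\le4^n$ inputs: choose the boundaries of at most $r'$ runs, and then a key for each run. Thus $\sum_i\log|A_i|\le2n$, and some live block satisfies

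$$\log|A_i|\le 4n/N\le8G. \tag{4}$$

For this block, $\log|A_i|$ started at $Gs$. Its losses are of three kinds.

- Apart from spreading, layers that do not involve it cost at most one bit in total, since $(1-1/Q)^L\ge1/2$.
- Each of its at most $T$ instructions costs at most $\kappa=\gamma+2+14\log Q=O(\gamma)$ bits. This includes spreading, which shrinks the block at most once per access.
- In parts 2 and 3, each of its writes costs at most $\log(1/\theta_i)$ further bits.

We may assume $s\ge18$, since otherwise all three claims follow from $W\ge n$. Recall that $W\ge NT/9\ge nT/(18G)$.

In part 1, (4) gives $T\kappa\ge Gs-8G-1\ge Gs/2$. Hence $W=\Omega(ns/\gamma)$.

In part 2, $\log(1/\theta_i)=\log(QS/N)=O(a)$. The same calculation gives $W=\Omega(ns/a)$.

In part 3, each further loss at most halves $\log|A_i|$. Therefore

$$Gs/2^T-T\kappa-1\le8G.$$

It follows that $s\le2^T(9+T\kappa)=O(4^T\gamma)$, so $T\ge\frac12\log(s/\gamma)-O(1)$. Together with $W\ge n$, this proves the claim. ∎

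### 5.3 The Tight Tradeoff

**Theorem 5.4.** *Let $2\le r\le n$, and let $\gamma$ and $a$ be integers with $\log\log n\le\gamma\le a\le\log n$. Among separable algorithms with block size $O(\log n/\log r)$, digit width $\gamma$, span $O(2^\gamma)$ and space $O(n4^a)$, the optimal worst-case work for unstable sorting, and for semisorting, is*

$$\Theta\!\left(n+\frac{n\log r}{a}+\frac{n\log r}{\log n}\log\frac{\log n}{\gamma}\right).$$

*Proof.* For the upper bound, we check that BundleSort is separable, with its bundles as blocks. Signatures, classes and names are computed from words that are public or private to one bundle. The tables $E$, $\mathit{last}$ and $\mathit{next}$ store only public indices, so no read returns the error symbol. The test for winning is a comparison, and each final name is revealed by one instruction.

After the lists are built in Step 3, reading $\mathit{last}$ and $\mathit{next}$ at public addresses makes the whole forest public. The forest determines the signature of every bundle, so the output permutation is computed from public words. Thm. 4.1 now gives the bound, using $\log n\le2^\gamma\le2^a\le n$.

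For the lower bound, apply Thm. 5.1 with $\gamma+O(1)$ and $2a+O(1)$ in place of $\gamma$ and $a$. Part 2 gives the second term.

For the third term, let $\rho=\log n/\log r$ and $X=\log(\log n/\gamma)$. If $X\le2\rho$, the term is $O(n)$. Otherwise $\log(\log r/\gamma)=X-\log\rho\ge X/2$. Since $G=O(\rho)$, part 3 gives $\Omega(nX/\rho)$. ∎

***Consequences for Existing Algorithms.*** All three of the following statements concern deterministic separable algorithms.

*MSD sort.* Let $n\le r\le n^{O(1)}$. Allow digits of $O(\sqrt{\log r})$ bits, and span and block size $2^{O(\sqrt{\log r})}$. Restricting the keys to $[n]$ in parts 1 and 2 shows that $\Omega(n\sqrt{\log r})$ work is necessary if the algorithm is race-free or uses linear space. This matches the stable MSD bound of Dong et al. [6].

*Range reduction.* With $G=1$, polylogarithmic span and $O(\log\log n)$-bit digits, part 3 gives $\Omega(n\log\log r)$ work whenever $(\log\log n)^2\le\log r\le\log n$. This is the work bound of Bhatt et al. [4]. Under these parameters, an improvement requires treating several keys together, as BundleSort does.

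*Space and races.* Suppose that $\gamma=o(\log r)$ in Thm. 5.1. Parts 1 and 2 then show that linear work requires both concurrent writes and $n\cdot r^{\Omega(1)}$ memory.

## 6 Conclusion

Duplicates reduce the deterministic work of unstable parallel integer sort. With concurrent writes and $O(n^{1+\varepsilon})$ space, polynomially bounded keys can be sorted at polylogarithmic span with $O(1)$ work per record plus $O(\log\log n)$ work per $\log n$ bits of input entropy. For separable algorithms with word-sized blocks, the corresponding dependence on the key range, span and space is optimal.

Two questions remain open. The first is whether the same entropy bound can be achieved stably. The second is whether range $n$ admits deterministic linear work at polylogarithmic span. By Thm. 5.4, such an algorithm cannot be separable with word-sized blocks and digits of $o(\log n)$ bits. Recent coding-based improvements to external-memory sorting [17] show that restrictions of this kind can matter.
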